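**Minimax Rates and a Computational Gap for Sparse Covariance Estimation under an Eigenvalue Constraint**

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a lower bound $\delta$ on the eigenvalues helps in estimating a high dimensional sparse Gaussian correlation matrix. For every $\delta$ we find the minimax rate under the matrix $\ell_1$ norm, and under the Frobenius norm up to a logarithmic factor. Past a critical value of $\delta$, these rates are polynomially faster than those of thresholding. The spectral norm rate changes at the same critical value. In the main example, spectral norm consistency extends from about $n^{1/2}$ to about $n^{2/3}$ nonzero entries per column. Assuming the planted clique conjecture, however, no polynomial time estimator improves on thresholding by a power of $n$ in the usual sparsity range.

**Keywords and phrases:** sparse covariance matrix, eigenvalue constraint, minimax rate, thresholding, planted clique.

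## 1. Introduction

Let $X_1,\dots,X_n$ be independent centered Gaussian vectors in $\mathbb R^d$, $d\ge n$, with correlation matrix $\Sigma^*$. We ask how much more accurately a sparse $\Sigma^*$ can be estimated when its eigenvalues are known to be at least $\delta$. Throughout,
$$\lambda:=\sqrt{\log d/n},\qquad \eta:=1-\delta .$$

Without eigenvalue information the answer is well known. Suppose that the off-diagonal entries of each column satisfy $\sum_l|\Sigma^*_{lj}|^q\le M$, where $0\le q<1$. Thresholding at a multiple of $\lambda$ has spectral and matrix $\ell_1$ error of order $M\lambda^{1-q}$, and squared Frobenius error of order $M\lambda^{2-q}$ per column (Bickel and Levina, 2008; Rothman et al., 2009). These rates are minimax (Cai and Zhou, 2012a,b; Rigollet and Tsybakov, 2012). Rothman (2012), Xue et al. (2012) and Choi et al. (2019) gave positive definite versions of thresholding. Liu, Wang and Zhao (2014) proposed the EC2 estimator, which imposes explicit eigenvalue bounds on the correlation matrix. They regard the bounds as prior information and credit them with the gains seen in their simulations. The theory in these four papers only recovers the rates of thresholding. In particular, the optimal spectral norm rate of EC2 is proved by showing that its constraint is inactive.

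We show that the constraint can change the rates. Over the class of Liu, Wang and Zhao, the threshold $\lambda$ is replaced by
$$t_*:=\min\Big\{\lambda,\ \eta,\ \max\Big[\big(\eta^2\lambda^2/M\big)^{\frac1{4-q}},\ \sqrt\eta\,\lambda\Big]\Big\}.\tag{1.1}$$
The minimax matrix $\ell_1$ error is of order $Mt_*^{1-q}$, and the minimax squared error of the worst column is of order $Mt_*^{2-q}$. For $q=0$ and $M\lambda^2\le1$ there are three regimes.

| Range of $\eta$ | Squared column error | Matrix $\ell_1$ error |
|---|---|---|
| $\eta\ge\sqrt M\lambda$ | $M\lambda^2$ | $M\lambda$ |
| $\lambda/\sqrt M\le\eta\le\sqrt M\lambda$ | $\sqrt M\,\eta\lambda$ | $M^{3/4}\sqrt{\eta\lambda}$ |
| $\eta\le\lambda/\sqrt M$ | $M\eta^2$ | $M\eta$ |

Thresholding is optimal in the first regime and the identity matrix in the last. The middle regime is new. At $\eta=\lambda$, the squared error falls from $M\lambda^2$ to $\sqrt M\lambda^2$. Spectral norm consistency then holds for $M=o((n/\log d)^{2/3})$, in place of $M=o((n/\log d)^{1/2})$. Small $\eta$ describes white noise plus a signal that explains a small share of each variance. Such a signal can still produce eigenvalues as large as $1+M\eta$.

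Our results differ from the closest earlier work in three ways.

(1) Rates faster than thresholding are known for low rank signals with a common sparse support (Cai et al., 2015) and for sums of sparse rank one matrices (Richard et al., 2014). We assume no rank bound, factorization or block structure. Our basic bound, Theorem 4.1, does not even assume sparsity.

(2) The lower bound of Cai and Zhou (2012a) does not track the smallest eigenvalue. Theorem 4.3 identifies the values of $\delta$ for which their spectral norm rate remains optimal.

(3) Oymak et al. (2015) showed that combinations of convex penalties can fail to exploit two structures at once. Theorem 5.1 gives a barrier for all polynomial time estimators in our problem. It builds on the hardness of sparse principal component analysis (Berthet and Rigollet, 2013; Gao et al., 2017; Brennan and Bresler, 2019).

Section 2 fixes notation, and Section 3 constructs the estimator. Section 4 states the statistical results and Section 5 the computational one. Section 6 concludes. The proofs are collected in the appendices.

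## 2. Notation and Background

For a vector $v$, let $H_k(v)$ keep the $k$ entries of largest magnitude, with ties broken by index, and set the others to zero. Then $\|v\|_{(k)}:=\|H_k(v)\|_2$ is a norm. It satisfies $\|v\|_{(k)}\le\min\{\sqrt k\|v\|_\infty,\|v\|_2\}$, and $x^Tv\le\|v\|_{(k)}$ for every $k$-sparse unit vector $x$.

For a matrix $A$, the spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. We put $\|A\|_1:=\max_j\|Ae_j\|_1$ and $\|A\|_{\rm col}:=\max_j\|Ae_j\|_2$. The extreme eigenvalues are $\Lambda_{\min}$ and $\Lambda_{\max}$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. *Parameter Classes*

For $0\le\delta<1$, let $\mathcal R(\delta)$ be the set of correlation matrices with $\Lambda_{\min}\ge\delta$. For $0\le q<1$ and $M\ge1$, the class of Liu, Wang and Zhao (2014) is
$$\mathcal M(q,M,\delta):=\Big\{\Sigma\in\mathcal R(\delta):\ \max_j\sum_{l\ne j}|\Sigma_{lj}|^q\le M\Big\},$$
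with $0^0=0$. The marginal variances are unknown. A supremum over correlation matrices includes a supremum over the variances.

### 2.2. *What the Constraint Implies*

If $\Sigma\in\mathcal R(\delta)$, then $\Theta:=\Sigma-\delta I$ is positive semidefinite with diagonal entries $\eta$. Hence
$$|x^T\Theta e_j|\le\sqrt{\eta\,x^T\Theta x}\quad\text{for all }x,\qquad |\Sigma_{lj}|\le\eta\quad\text{for }l\ne j.\tag{2.1}$$
So if one variable has correlation $t$ with $k$ others, the block of $\Theta$ on those $k$ variables has an eigenvalue of at least $kt^2/\eta$. White noise creates spurious eigenvalues of order $\sqrt k\lambda+k\lambda^2$ in blocks of this size. Comparing the two suggests the levels
$$t_k:=\sqrt{\eta\lambda}\,k^{-1/4}+\sqrt\eta\,\lambda,\qquad \omega_k:=\min\{\lambda,\eta,t_k\}.\tag{2.2}$$
The difficulty is to estimate every column to this accuracy when the blocks are unknown, overlap, and contain much stronger signals.

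## 3. The Proposed Method

Split the data into two parts of size $h=\lfloor n/2\rfloor$, with uncentered sample correlation matrices $S^{(1)}$ and $S^{(2)}$. The first part produces a list of possible columns. The second part tests among them, in the manner of Yatracos (1985). Below, $c_1,c_2\ge1$ are sufficiently large universal constants, and all selections are measurable.

### 3.1. *A List of Possible Columns*

Define
$$\mathcal C_1:=\Big\{\Sigma\in\mathcal R(\delta):\ \big|\sqrt{x^T\Sigma x}-\sqrt{x^TS^{(1)}x}\big|\le c_1\lambda\|x\|_1\ \text{ for all }x\Big\}.$$
Choose any pilot $\widetilde\Sigma\in\mathcal C_1$, and put $\Gamma:=\widetilde\Sigma-\delta I$ and $r_k:=\lfloor\eta^2/t_k^2\rfloor$. The pilot need not estimate any column well. Nevertheless, short combinations of its columns approximate every column that is consistent with the data.

**Lemma 3.1.** *For every $\Sigma\in\mathcal C_1$ and all $j,k\le d$, there is $z\in\mathbb Z^d$ with $\|z\|_1\le r_k$ and*
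$$\big\|(\Sigma-\delta I)e_j-(t_k/\eta)\Gamma z\big\|_{(k)}\le5c_1\sqrt k\,t_k .$$

*Proof.* See Appendix A. □

Specifying $z$ takes about $r_k\log d$ bits, while specifying $k$ positions takes about $k\log d$. This saving is the source of the faster rates.

### 3.2. *Testing the List*

Let
$$\mathcal T_k:=\big\{H_k(\Gamma z)/\|\Gamma z\|_{(k)}:\ z\in\mathbb Z^d,\ \|z\|_1\le2r_k,\ \Gamma z\ne0\big\},$$
$$\mathcal C:=\big\{\Sigma\in\mathcal C_1:\ |x^T(\Sigma-S^{(2)})e_j|\le c_2\sqrt k\,t_k\ \text{ for all }j,k\le d,\ x\in\mathcal T_k\big\}.$$
If $\mathcal C_1$ is empty, so is $\mathcal C$. The following bound is deterministic.

**Proposition 3.2.** *For all $\Sigma,\Sigma'\in\mathcal C$ and $j,k\le d$, we have $\|(\Sigma-\Sigma')e_j\|_{(k)}\le C\sqrt k\,\omega_k$.*

*Proof.* See Appendix A. □

Our estimator $\widehat\Sigma$ is any element of $\mathcal C\cap\mathcal M(q,M,\delta)$, or $I$ if there is none. It always satisfies the sparsity and eigenvalue constraints. It is not a polynomial time procedure, and Section 5 explains why.

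## 4. Statistical Properties

We use two assumptions.

(A1) The observations are independent, centered and Gaussian, with a common covariance matrix whose correlation matrix is $\Sigma^*\in\mathcal R(\delta)$.

(A2) We have $d\ge n$, and $\lambda$ is at most a sufficiently small universal constant.

Constants in upper bounds are universal. Lower bounds hold for all sufficiently large $d$, with constants that may depend on a fixed $\beta\in(0,1)$. No constant depends on $\delta$, $q$ or $M$.

### 4.1. *Rates without Sparsity*

**Theorem 4.1.** *Assume (A1) and (A2).*

*(a) With probability at least $1-d^{-2}$, we have $\Sigma^*\in\mathcal C$. On this event, for every $\Sigma\in\mathcal C$ and every $k\le d$, the $k$-th largest absolute entry in each column of $\Sigma-\Sigma^*$ is at most $C\omega_k$.*

*(b) Let $k\le d^\beta$. For every estimator there is $\Sigma^*\in\mathcal R(\delta)$ such that, with probability at least $1/2$, some column has at least $k/4$ errors of magnitude at least $c\,\omega_k$.*

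*Proof.* See Appendices B and C. □

Thus the constraint cannot reduce the largest error below $\min\{\lambda,\eta\}$. It does make the ordered errors decay like $k^{-1/4}$, down to the level $\sqrt\eta\lambda$.

### 4.2. *Rates over Sparse Classes*

In the next two theorems, suprema are over $\Sigma^*\in\mathcal M(q,M,\delta)$ and infima are over all estimators $\check\Sigma$.

**Theorem 4.2.** *Assume (A1) and (A2), and let $t_*$ be as in (1.1). Then*
$$\sup\mathbb E\|\widehat\Sigma-\Sigma^*\|_1\le CMt_*^{1-q},\qquad \sup\mathbb E\|\widehat\Sigma-\Sigma^*\|_{\rm col}^2\le CMt_*^{2-q}.\tag{4.1}$$
*If $Mt_*^{-q}\le d^\beta$, then*
$$\inf\sup\mathbb E\|\check\Sigma-\Sigma^*\|_1\ge cMt_*^{1-q},\qquad \inf\sup\mathbb E\|\check\Sigma-\Sigma^*\|_{\rm col}^2\ge cMt_*^{2-q},\tag{4.2}$$
$$\inf\sup\mathbb E\,d^{-1}\|\check\Sigma-\Sigma^*\|_F^2\ge cMt_*^{2-q}/\log d.\tag{4.3}$$

*Proof.* See Appendix D. □

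For symmetric $A$ we have $\|A\|_2\le\|A\|_1$ and $d^{-1}\|A\|_F^2\le\|A\|_{\rm col}^2$. So (4.1) also bounds the spectral and Frobenius risks. We next locate the point where the classical spectral norm rate stops being optimal. Put
$$\eta_c:=\sqrt{M\lambda^{2-q}},\qquad \nu:=\min\{1,\eta/\eta_c\}.$$

**Theorem 4.3.** *Assume (A1), (A2), $M\lambda^{1-q}\le1$ and $C_0\log d\le M\lambda^{-q}\le d^{1/10}$, where $C_0$ is a large universal constant. Then*
$$c\,\nu\,M\lambda^{1-q}\le\inf\sup\mathbb E\|\check\Sigma-\Sigma^*\|_2\le C\,\nu^{(1-q)/2}M\lambda^{1-q}.$$
*In particular, $M\lambda^{1-q}$ is the minimax rate if and only if $(1-\delta)/\eta_c$ is bounded away from zero.*

*Proof.* See Appendix E. □

The optimality statement of Liu, Wang and Zhao is therefore correct for fixed $\delta$, but it is not uniform in $\delta$.

**Remark 4.4.** Suppose the variances are at most one, and let $\widehat D$ be the diagonal matrix of sample standard deviations. With probability at least $1-2d^{-2}$, the covariance estimator $\widehat D\widehat\Sigma\widehat D$ has matrix $\ell_1$ error at most $C(\lambda+Mt_*^{1-q})$. Indeed, rescaling adds at most $C\lambda\|\Sigma^*\|_1\le C\lambda(1+M\eta^{1-q})$, and $t_*\ge\eta\lambda$.

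**Remark 4.5.** The value of $\delta$ need not be known. Intersect $\mathcal M(q,M,0)$ successively with the sets $\mathcal C$ built for $\delta_i=1-2^{-i}$, $i=0,1,\dots$. Choose a point in the last nonempty intersection, or in the full intersection if all these compact sets are nonempty. Only $O(\log n)$ values of $i$ have a nonempty $\mathcal T_k$. So, with probability at least $1-Cd^{-2}\log n$, all sets with $\delta_i\le\delta$ contain $\Sigma^*$. On that event the error bounds in (4.1) hold with larger constants.

## 5. Computational Limits

We use the planted clique conjecture in the following form.

(PC) For each $\epsilon_0\in(0,1/2)$, no randomized polynomial time test distinguishes, with both error probabilities tending to zero, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\epsilon_0}\rceil$ random vertices.

Algorithms may use real arithmetic and draw Gaussian and uniform variables. See Ma and Wu (2015) for the passage to finite precision.

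**Theorem 5.1.** *Assume (PC). Fix $q\in[0,1)$, $\alpha\in(0,(1-q)/2]$, $b\ge1$ and $\epsilon>0$. Let $M=n^\alpha$, $d=\lceil n^b\rceil$ and $\delta=\delta_n\le1-n^{-1/2}$. No randomized polynomial time estimator satisfies*
$$\sup_{\mathcal M(q,M,\delta)}\mathbb E\|\check\Sigma-\Sigma^*\|_2\le n^{-\epsilon}M\lambda^{1-q}\tag{5.1}$$
*for all large $n$. Likewise, none satisfies*
$$\sup_{\mathcal M(q,M,\delta)}\mathbb E\,d^{-1}\|\check\Sigma-\Sigma^*\|_F^2\le n^{-\epsilon}M\lambda^{2-q}\tag{5.2}$$
*for all large $n$.*

*Proof.* See Appendix F. □

Apart from its endpoint, the range of $\alpha$ is the one in which thresholding is consistent in spectral norm. In this range, Theorems 4.2 and 5.1 give a polynomial gap whenever $\eta\ge n^{-1/2}$ and $\eta/\eta_c$ is polynomially small.

For example, take $q=0$, $M=\sqrt n$ and $\eta=n^{-1/2}$. Our estimator has spectral risk at most $n^{-1/8+o(1)}$, while no efficient estimator attains any negative power of $n$. The minimax squared Frobenius risk per column is $n^{-3/4+o(1)}$, while the best exponent for efficient estimators is $-1/2$.

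## 6. Conclusions

An eigenvalue bound lowers the effective threshold in sparse correlation estimation from $\lambda$ to $t_*$. The gain is polynomial once $1-\delta$ is polynomially smaller than $\eta_c$, and under (PC) it is out of reach of efficient methods in the range of Theorem 5.1.

Two rates are not fully determined here. Our Frobenius bounds differ by a logarithmic factor. For the spectral norm we have located the transition, but not the exact rate beyond it. Our upper bounds also use joint Gaussianity, whereas the analysis of thresholding needs only marginal tail conditions.

## Appendix A: Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* Write $t=t_k$, $\Theta=\Sigma-\delta I$ and $\varepsilon=2c_1\lambda$. Since $\Sigma,\widetilde\Sigma\in\mathcal C_1$,
$$\sqrt{x^T\Sigma x}\le\sqrt{x^T\widetilde\Sigma x}+\varepsilon\|x\|_1 .$$
Square, subtract $\delta\|x\|_2^2$, and use $\sqrt{x^T\widetilde\Sigma x}\le\sqrt{x^T\Gamma x}+\|x\|_2$. This gives
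$$x^T\Theta x\le\big(\sqrt{x^T\Gamma x}+\varepsilon\|x\|_1\big)^2+2\varepsilon\|x\|_1\|x\|_2 .$$
By (2.2), $\sqrt\eta\lambda\le t$ and $\eta\lambda\le\sqrt k\,t^2$. Hence (2.1) and the inequality $2\sqrt{uv}\le u+v$ yield
$$x^T\Theta e_j\le\sqrt{\eta\,x^T\Gamma x}+3c_1t\|x\|_1+c_1\sqrt k\,t\|x\|_2\qquad\text{for all }x.$$
The right side is the support function of a sum of three compact convex sets. Therefore
$$\Theta e_j=\Gamma^{1/2}u+v+v',\qquad \|u\|_2^2\le\eta,\quad\|v\|_\infty\le3c_1t,\quad\|v'\|_2\le c_1\sqrt k\,t.$$

We compress $u$ by the perceptron argument, used for covering numbers by Zhang (2002). Put $u_l=\Gamma^{1/2}e_l$, so that $\|u_l\|_2^2=\eta$. Start from $y=u$. While some $l$ has $|y^Tu_l|>t$, subtract $\operatorname{sign}(y^Tu_l)(t/\eta)u_l$ from $y$. Each step reduces $\|y\|_2^2$ by more than $t^2/\eta$, so there are at most $r_k$ steps. At the end,
$$\Gamma^{1/2}y=\Gamma^{1/2}u-(t/\eta)\Gamma z,\qquad z\in\mathbb Z^d,\quad\|z\|_1\le r_k,\quad\|\Gamma^{1/2}y\|_\infty\le t .$$
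The total error in $\|\cdot\|_{(k)}$ is at most $(4c_1+1)\sqrt k\,t$. □

*Proof of Proposition 3.2.* Let $v=(\Sigma-\Sigma')e_j$. By Lemma 3.1 there is $w=(t_k/\eta)\Gamma z$, with $z\in\mathbb Z^d$ and $\|z\|_1\le2r_k$, such that $\|v-w\|_{(k)}\le10c_1\sqrt k\,t_k$. If $w\ne0$, then $x=H_k(w)/\|w\|_{(k)}$ lies in $\mathcal T_k$, and
$$\|w\|_{(k)}=x^Tw\le x^Tv+\|v-w\|_{(k)}\le(2c_2+10c_1)\sqrt k\,t_k .$$
In either case $\|v\|_{(k)}\le C\sqrt k\,t_k$.

By (2.1), $\|v\|_\infty\le2\eta$. Taking $x=e_j+e_l$, $l\neq j$, in the definition of $\mathcal C_1$ gives $|\sqrt{2+2\Sigma_{lj}}-\sqrt{2+2\Sigma'_{lj}}|\le4c_1\lambda$. Hence $\|v\|_\infty\le8c_1\lambda$. The three bounds prove the claim. □

## Appendix B: Proof of Theorem 4.1(a)

Sample correlations do not depend on scale, so assume unit variances. We use the matrix deviation inequality of Liaw et al. (2017). If $G$ is an $h\times d$ standard Gaussian matrix, $g\sim N(0,I)$ and $T\subset\mathbb R^d$ is bounded, then with probability at least $1-2e^{-u^2}$,
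$$\sup_{y\in T}\big|\|Gy\|_2-\sqrt h\|y\|_2\big|\le C\Big(\mathbb E\sup_{y\in T}|g^Ty|+u\sup_{y\in T}\|y\|_2\Big).$$
Take $T=\{(\Sigma^*)^{1/2}x:\|x\|_1\le1\}$. The expectation is at most $\sqrt{2\log(2d)}$, and the last supremum is one. So with probability at least $1-d^{-2}/2$, the uncentered sample covariance matrix $V$ of each part satisfies
$$\big|\sqrt{x^TVx}-\sqrt{x^T\Sigma^*x}\big|\le C\lambda\|x\|_1\quad\text{for all }x.\tag{B.1}$$
In particular, $\widehat\sigma_j:=\sqrt{V_{jj}}$ satisfies $|\widehat\sigma_j-1|\le C\lambda\le1/2$, and $|V_{lj}-\Sigma^*_{lj}|\le C\lambda$. Standardizing the variables changes $\sqrt{x^TVx}$ by at most $\sum_j|x_j||\widehat\sigma_j-1|$. Thus $\Sigma^*\in\mathcal C_1$ if $c_1$ is large.

Now condition on the first part, and let $V$ refer to the second. Fix $j$ and $k$. We may assume $r_k\ge1$, since otherwise $\mathcal T_k$ is empty. Then $\eta\ge t_k\ge\sqrt\eta\lambda$, so $\lambda\le\sqrt\eta$. Regressing the observations on their $j$-th coordinate gives
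$$Ve_j=\widehat\sigma_j^2\,\Sigma^*e_j+\widehat\sigma_jh^{-1/2}\xi,\qquad \xi\sim N\big(0,\Sigma^*-\Sigma^*e_je_j^T\Sigma^*\big).$$
On the event (B.1), for $l\ne j$,
$$|S^{(2)}_{lj}-V_{lj}|\le C\lambda(\eta+\lambda),\qquad |(\widehat\sigma_j^2-1)\Sigma^*_{lj}|\le C\lambda\eta .$$
Also $\xi_j=0$. Consequently
$$\big\|(S^{(2)}-\Sigma^*)e_j-\widehat\sigma_jh^{-1/2}\xi\big\|_\infty\le C\sqrt\eta\,\lambda\le Ct_k.\tag{B.2}$$

The covariance of $\xi$ is at most $\Sigma^*$. By the inequality of Anderson (1955), any seminorm of $\xi$ is stochastically dominated by the same seminorm of $\sqrt\delta g+g'$, where $g\sim N(0,I)$ and $g'\sim N(0,\Sigma^*-\delta I)$ are independent. The set $\mathcal T_k$ has at most $(2d+1)^{2r_k}$ elements, each a $k$-sparse unit vector. So with probability at least $1-d^{-4}/2$,
$$\max_{x\in\mathcal T_k}|x^Tg|\le C\sqrt{r_k\log d},\qquad \max_{x\in\mathcal T_k}|x^Tg'|\le\sqrt k\|g'\|_\infty\le C\sqrt{k\eta\log d}.$$
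Since $\sqrt{r_k}\lambda\le\eta\lambda/t_k\le\sqrt k\,t_k$, we get $h^{-1/2}\max_{x\in\mathcal T_k}|x^T\xi|\le C\sqrt k\,t_k$ with the same probability. Combine this with (B.2) and take a union bound over $j$ and $k$. For large $c_2$ we obtain $\mathbb P(\Sigma^*\in\mathcal C)\ge1-d^{-2}$. The error bound follows from Proposition 3.2. □

## Appendix C: Proof of Theorem 4.1(b)

We use Fano's inequality in the following form. If $L$ distributions each have Kullback–Leibler divergence at most $D$ from a common reference distribution, every rule for identifying them has average error probability at least $1-(D+\log2)/\log L$.

**Lemma C.1.** *Let $k\ge1$ be an integer and $0<w\le\omega_k$. Put $r=\min\{k,\lfloor\eta^2/w^2\rfloor\}$ and $m=\lfloor k/r\rfloor$. Then $r\ge1$, $rw^2\le\eta^2$ and $k/2\le rm\le k$. If $m>1$, then $r\ge\eta^2/(2w^2)$. Moreover, at least one of the following holds:*

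*(i) $mw^2\le32\lambda^2$;*

*(ii) $w^2\le4\eta\lambda^2$ and $r\ge\eta^2/(2w^2)$.*

*Proof.* The first claims follow from $w\le\eta$. If $r=k$, then $m=1$, and (i) holds because $w\le\lambda$. Otherwise $r\ge\eta^2/(2w^2)$. Since $w\le t_k$, either $w^2\le4\eta\lambda^2$ or $kw^4\le16\eta^2\lambda^2$. The first case is (ii). In the second, $mw^2\le kw^2/r\le2kw^4/\eta^2\le32\lambda^2$. □

Theorem 4.1(b) is the case $w=\omega_k$ of the next lemma.

**Lemma C.2.** *Let $k\le d^\beta$ and $0<w\le\omega_k$. For every estimator there is $\Sigma^*\in\mathcal R(\delta)$ with $\max_j\sum_{l\ne j}|\Sigma^*_{lj}|^q\le kw^q$ such that, with probability at least $1/2$, the first column has at least $k/4$ errors of magnitude at least $cw$.*

*Proof.* Take $r,m$ from Lemma C.1. Put $\gamma=\eta/2$ and $t=c_0w$, where $c_0\le1/2$ is small. Among the last $d-1$ variables, form $p=\lfloor(d-1)/m\rfloor$ groups of size $m$. Let $g_1,\dots,g_p$ be independent standard normal factors. Each variable in group $a$ equals $\sqrt\gamma g_a$ plus noise. For an $r$-subset $U$ of the groups, the first variable equals $t\gamma^{-1/2}\sum_{a\in U}g_a$ plus noise. Leftover variables are pure noise. All noise terms are independent Gaussians, scaled to give unit variances. Call the resulting matrix $\Sigma_U$.

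Since $rt^2\le\gamma^2$, every noise variance is at least $1-\gamma$. Hence $\Sigma_U\in\mathcal R(\delta)$. The first column has $rm\le k$ nonzero off-diagonal entries, all equal to $t$. In any other column the sum of $q$-th powers is at most $(m-1)\gamma^q+t^q$. If $m>1$, then $r\ge\max\{1,\gamma/w\}$, so $\gamma^q\le rw^q$. In all cases the sum is at most $kw^q$.

As reference take the model in which the first variable is independent of the rest. The divergence per observation is $-\frac12\log(1-\rho^2)$, where $\rho$ is the multiple correlation of the first variable with the others:
$$\rho^2=\frac{rmt^2}{1-\gamma+\gamma m}\le r\min\{mt^2,\ t^2/\gamma\}.$$
Thus $\rho^2\le\gamma\le1/2$, and $\rho^2\le32c_0^2r\lambda^2$ by Lemma C.1. The divergence of the sample is at most $32c_0^2r\log d$.

By the Gilbert–Varshamov bound for sets of fixed size, there is a family of $r$-subsets with pairwise symmetric differences at least $r$ and log cardinality at least $cr\log(p/r)$. Here $p/r\ge d^{1-\beta}/2$. For small $c_0$, Fano's inequality shows that every rule misidentifies $U$ with average probability at least $1/2$.

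Two first columns in the family differ by $t$ in at least $rm$ positions. So an estimate with fewer than $rm/2$ errors of magnitude at least $t/2$ identifies $U$. Since $rm/2\ge k/4$, the lemma follows. □

## Appendix D: Proof of Theorem 4.2

*Proof of (4.1).* Let $k=\lceil2Mt_*^{-q}\rceil\le3Mt_*^{-q}$. We claim that $\omega_k\le2t_*$. This is clear if $t_*\in\{\lambda,\eta\}$. Otherwise $\sqrt\eta\lambda\le t_*$ and $\eta^2\lambda^2/k\le\eta^2\lambda^2t_*^q/M\le t_*^4$, which proves the claim.

Suppose $\Sigma^*\in\mathcal C$, and let $v$ be a column of $\widehat\Sigma-\Sigma^*$. Proposition 3.2 gives $\|v\|_{(k)}\le C\sqrt k\,t_*$. This also holds when $k>d$, because $\sqrt k\,\omega_k$ increases in $k$. Since $\sum_l|v_l|^q\le2M$, the entries outside the largest $k$ have magnitude at most $t_*$, and they vanish if $q=0$. Hence
$$\|v\|_1\le Ckt_*+2Mt_*^{1-q}\le CMt_*^{1-q},\qquad \|v\|_2^2\le Ckt_*^2+2Mt_*^{2-q}\le CMt_*^{2-q}.$$

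On the complementary event, (2.1) gives $\|v\|_1\le2M\eta^{1-q}$ and $\|v\|_2^2\le4M\eta^{2-q}$. This event has probability at most $d^{-2}\le\lambda^2$, and $\eta\lambda\le t_*$. This proves (4.1). □

*Proof of (4.2).* Every integer $1\le k\le Mt_*^{-q}$ satisfies
$$t_*\le\omega_k.\tag{D.1}$$
Indeed, $t_*\le\min\{\lambda,\eta\}$, and either $t_*\le\sqrt\eta\lambda$ or $t_*^4\le\eta^2\lambda^2t_*^q/M\le\eta^2\lambda^2/k$. Apply Lemma C.2 with $w=t_*$ and $k=\lfloor Mt_*^{-q}\rfloor$. □

*Proof of (4.3).* Let $w$ be the value of (1.1) with $n^{-1/2}$ in place of $\lambda$. Then $t_*/\sqrt{\log d}\le w\le t_*$. Let $k$ be the largest integer with $2k-1\le Mw^{-q}$. Both (D.1) and Lemma C.1 are algebraic, so they apply with $n^{-1/2}$ in place of $\lambda$. Take the resulting $r,m$, and put $s=rm$, $t=c_0w$ and $\gamma=t\sqrt r\le c_0\eta$. Note that $s\ge cMw^{-q}$, and $2s\le d$ for large $d$.

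For $E\in\{\pm1\}^{s\times r}$, let $F$ be the $2s\times r$ matrix whose last $s$ rows form $E$ and whose first $s$ rows are $\sqrt r e_1^T,\dots,\sqrt r e_r^T$, each repeated $m$ times. Define
$$\Sigma_E=(1-\gamma)I+(\gamma/r)FF^T .$$
This is a correlation matrix with $\Lambda_{\min}\ge\delta$. Call $E$ good if $\|F\|_2^2=s+\|E\|_2^2\le C_1s$. For random signs, $\mathbb E\|E\|_2\le C\sqrt s$ because $r\le s$. So at least three quarters of all $E$ are good when $C_1$ is large.

For good $E$, each column of $\Sigma_E-I$ has squared norm at most $(\gamma/r)^2\,r\,C_1s=C_1st^2$. If $C_1c_0^2\le1$, Jensen's inequality bounds its sum of $q$-th powers by $(2s-1)w^q\le M$. The divergence of $N(0,\Sigma_E)$ from $N(0,I)$ is
$$-\tfrac12\log\det\Sigma_E\le\min\big\{\tfrac12\|\Sigma_E-I\|_F^2,\ 2s\gamma\big\}\le sr\min\{C_1mt^2,\ 2t/\sqrt r\}\le Cc_0\,sr/n .$$
The first inequality uses $\Sigma_E\succeq(1-\gamma)I\succeq I/2$. The last uses the two cases of Lemma C.1.

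Now form block diagonal matrices from $B=\lfloor d/(2s)\rfloor$ good blocks, padded with an identity block. They lie in $\mathcal M(q,M,\delta)$ and are indexed by at least $(3/2)^L$ sign vectors of length $L=Bsr\ge d/4$. A Hamming ball of radius $L/20$ has at most $e^{L/5}$ points. So we can select at least $e^{L/5}$ of these vectors at pairwise distances greater than $L/20$.

Each differing sign changes $2m$ matrix entries by $2t$. The squared Frobenius distances are therefore at least $dst^2/10$. The divergence of the sample from the identity model is at most $Cc_0L$. For small $c_0$, Fano's inequality bounds the normalized risk below by $cst^2\ge cMw^{2-q}\ge cMt_*^{2-q}/\log d$. □

## Appendix E: Proof of Theorem 4.3

We have $\eta_c\le1$. If $\eta\le\eta_c$, the two terms in the maximum in (1.1) are $\lambda\nu^{2/(4-q)}$ and $\lambda\sqrt\eta$. Thus $t_*\le\lambda\sqrt\nu$ in all cases, and the upper bound follows from (4.1).

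For the lower bound, put $s=\lfloor M\lambda^{-q}\rfloor$, $a=c_0\nu\lambda$, $N=\lceil d^{1/3}\rceil$ and $p=s/(2N)$. Choose a uniformly random $N$-subset $U$ of the variables. Let $G$ be the adjacency matrix of a $G(N,p)$ graph on $U$, extended by zeros. Condition on the event that
$$\text{all degrees in }U\text{ lie in }[s/4,s],\qquad \|G-p\mathbf 1_U\mathbf 1_U^T\|_2\le C_1\sqrt s.\tag{E.1}$$
This event has probability at least $1/2$. The degree condition follows from Chernoff's bound. For the norm, Theorem 5.2 of Lei and Rinaldo (2015) gives $\|G-\mathbb EG\|_2\le C\sqrt{Np}$ with probability at least $1-1/N$, given $U$, whenever $Np\ge\log N$.

For small $c_0$, (E.1) gives $\Lambda_{\min}(I+aG)\ge1-C_1a\sqrt s\ge\delta$. Also $sa^q\le M$. So $I+aG\in\mathcal M(q,M,\delta)$, and $as/4\le\|aG\|_2\le as\le c_0$.

Let $\chi^2$ be the chi-square divergence of the resulting mixture from $N(0,I)^{\otimes n}$. With an independent copy $(U',G')$, Gaussian integration gives
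$$1+\chi^2=\mathbb E\det(I-a^2GG')^{-n/2}.$$
Let $J=U\cap U'$ and $j=|J|$, and let $\ell$ be the number of common edges. By Sylvester's identity the determinant equals $\det(I-K)$, where $K=a^2G_{JJ}G'_{JJ}$. As $\|K\|_2\le1/2$,
$$-\log\det(I-K)\le\operatorname{tr}K+\|K\|_F^2,\qquad \operatorname{tr}K=2a^2\ell .$$
By (E.1) and $p\sqrt N\le1$,
$$\|G_{JJ}G'_{JJ}\|_F\le C_1\sqrt s\sqrt{js}+pjs\le(C_1+1)s\sqrt j .$$
Since $na^2\le c_0^2\log d$ and $as\le c_0$, for small $c_0$ we get $\det(I-K)^{-n/2}\le Q^{\ell+j}$, where $Q=d^{1/10}$. When $j=0$ the determinant is one.

On $\{j\ge1\}$, drop the conditioning at the cost of a factor of four. Given the vertex sets, $\ell$ is then binomial with parameters $\binom j2$ and $p^2$. Hence
$$\mathbb E[Q^\ell\mid U,U']\le\exp(Qp^2j^2/2)\le\exp(Qs^2j/N)\le e^j .$$
Also $\mathbb P(|J|=j)\le(N^2/d)^j$. Therefore
$$\chi^2\le4\sum_{j\ge1}(eQN^2/d)^j\longrightarrow0 .$$
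For large $d$, the test that rejects $\Sigma^*=I$ when $\|\check\Sigma-I\|_2\ge as/8$ thus has total error probability at least $1/2$. The maximal risk is at least $as/32\ge c\nu M\lambda^{1-q}$. □

## Appendix F: Proof of Theorem 5.1

Fix $0<\epsilon_0<\min\{\epsilon/4,\alpha/2\}$. Given a graph on $N$ vertices, put
$$K=\lceil N^{1/2-\epsilon_0}\rceil,\qquad n=\lfloor N/2\rfloor,\qquad s=Mn^{q/2-2\epsilon_0},\qquad \mu=1/\log n .$$
Then $s$ grows as a positive power of $n$, and $s/K\to0$. We turn an estimator satisfying (5.1) or (5.2) into a test for a planted $K$-clique.

*Step 1: from a graph to Gaussian observations.* This step combines the Gaussianization of Ma and Wu (2015) with the random rotation of Brennan et al. (2018).

Take the submatrix of the adjacency matrix whose rows are the first $\lfloor sN/K\rfloor\le n$ vertices and whose columns are the last $n$ vertices. Under the alternative, let $k_1$ and $k_2$ count the clique vertices among these rows and columns. With probability tending to one, $s/2\le k_1\le2s$ and $K/4\le k_2\le K$. We condition on such values.

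Let $\phi$ be the standard normal density. Let $f_1$ be the density of $N(\mu,1)$ conditioned on $[-1/(2\mu),1/(2\mu)]$. For large $n$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is also a density. Both can be sampled by rejection. Replace each entry $i\in\{0,1\}$ of the submatrix by an independent draw from $f_i$. Fair bits become exactly standard normal. Clique entries become $N(\mu,1)$ up to a total variation error smaller than any power of $1/n$.

Append standard normal rows to reach $d$ rows, and permute the rows at random. Up to total variation $o(1)$, the result is
$$Y=\mu x_1y^T+Z .$$
Here $Z$ is standard Gaussian, $x_1$ is the indicator of a uniform $k_1$-subset, and $y$ is the indicator of a $k_2$-subset. The support of $x_1$ corresponds to clique vertices.

Draw a Haar orthogonal $n\times n$ matrix $O$, a variable $\zeta\sim\chi_n$ and a standard Gaussian matrix $Z'$. Put $\theta=\min\{1,\zeta/(2\sqrt n)\}$ and
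$$X=\theta YO+\sqrt{1-\theta^2}\,Z' .$$
The vector $\zeta O^Ty/\|y\|_2$ is standard normal, and $\mathbb P(\zeta>2\sqrt n)\to0$. So, up to total variation $o(1)$, the columns of $X$ are independent given $x_1$, with law
$$N(0,I+ax_1x_1^T),\qquad a=\frac{\mu^2k_2}{4n}=n^{-1/2-\epsilon_0+o(1)}.$$
Under the null hypothesis they are exactly independent $N(0,I)$ vectors.

*Step 2: membership in the class.* Let $x_1,\dots,x_L$ be indicators of $k_1$-subsets such that no coordinate lies in more than $\log d$ of them. Let $\Sigma^*$ be the correlation matrix of $V=I+a\sum_{i\le L}x_ix_i^T$. For large $n$,
$$\Lambda_{\min}(\Sigma^*)\ge(1+a\log d)^{-1}\ge1-n^{-1/2},\qquad \sum_{l\ne j}|\Sigma^*_{lj}|^q\le k_1a^q\log d\le M .$$
Thus $\Sigma^*\in\mathcal M(q,M,\delta)$.

*Step 3: spectral norm.* Apply the estimator to $X$, so that $L=1$. Under the alternative,
$$\|\Sigma^*-I\|_2=\frac{a(k_1-1)}{1+a}=Mn^{(q-1)/2-3\epsilon_0+o(1)} .$$
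Declare a clique if $\|\check\Sigma-I\|_2>Mn^{(q-1)/2-4\epsilon_0}$. By (5.1), Markov's inequality and $4\epsilon_0<\epsilon$, both error probabilities tend to zero. This contradicts (PC).

*Step 4: Frobenius norm.* A single spike affects too few columns to matter for this loss, so we hide it among spikes that we generate. Run the following procedure for every candidate pair $(k_1,k_2)$ in the ranges above.

Put $L=\lfloor d/k_1\rfloor$. Draw independent uniform $k_1$-subsets with indicators $x_2,\dots,x_L$, and independent standard normal vectors $g_2,\dots,g_L\in\mathbb R^n$. Apply the estimator to $X+\sqrt a\sum_{i\ge2}x_ig_i^T$, and set
$$R=\check\Sigma-I-a\sum_{i\ge2}x_ix_i^T,\qquad T_j=\{l:R_{lj}>a/2\}.$$
Declare a clique if, for some pair and some $j$, the graph vertices corresponding to $T_j$ number at least $s/4$ and span edge density above $3/4$.

Since $s/\log N\to\infty$, Hoeffding's inequality and a union bound show that $G(N,1/2)$ has no such vertex set with probability tending to one. This controls the error under the null hypothesis.

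Under the alternative, consider the correct pair and the ideal Gaussian model of Step 1. Let $\Omega$ be the event that no coordinate lies in more than $\log d$ of the subsets. Then $\mathbb P(\Omega^c)\le d/\lceil\log d\rceil!\to0$. Write $\Delta_j=\|(\check\Sigma-\Sigma^*)e_j\|_2^2$, and let $\psi$ be the right side of (5.2).

The vectors $x_1,\dots,x_L$ are exchangeable, and the law of the estimator's input depends on them symmetrically. By Step 2,
$$\mathbb E\Big[\mathbf 1_\Omega\sum_j(x_1)_j\Delta_j\Big]=\frac1L\,\mathbb E\Big[\mathbf 1_\Omega\sum_{i,j}(x_i)_j\Delta_j\Big]\le\frac{d\,\psi\log d}{L}\le2k_1\psi\log d .$$
So with probability tending to one, some $j$ in the support of $x_1$ has $\Delta_j\le\psi\log^2d$. This is $o(k_1a^2)$, because $k_1a^2=Mn^{q/2-1-4\epsilon_0+o(1)}$ and $4\epsilon_0<\epsilon$. On $\Omega$ we also have
$$\|(\Sigma^*-V)e_j\|_2^2\le a^2\log^2d+a^4k_1\log^4d=o(k_1a^2).$$
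It follows that $\|Re_j-ax_1\|_2^2=o(k_1a^2)$. Hence $T_j$ differs from the support of $x_1$ in $o(k_1)$ coordinates. Its vertices number $(1+o(1))k_1$ and span edge density $1-o(1)$, so the test declares a clique. This again contradicts (PC). □
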